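# Weighted Discounted Criteria with Variable Discount Factors: A Computability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite Markov decision models with rational data whose objective is a sum of $K$ discounted rewards. Each reward has its own discount factor, which may depend on the current state and action. Fix the finite set of discount vectors that models may use. If these vectors all rank the criteria in the same order, then optimal finite-memory strategies exist, and we give an algorithm that finds one. For every other set, finite memory may be insufficient, and no algorithm finds even an optimal first action. For $K=2$ we determine exactly which sets admit a model with no computable optimal strategy. This happens, for example, when one factor is $0.90$ and the other is $0.89$ or $0.91$ according to the state. For suitable fixed sets with $K=2$, comparing the value with a rational number is undecidable. Consequently, so is the exact reachability problem for Markov decision processes with two environments.

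*Key words.* Dynamic programming, weighted discounted criteria, state-dependent discounting, undecidability, multiple environments.

---

Feinberg and Shwartz (1994) showed that a sum of discounted rewards with different constant discount factors can be maximized exactly. In a finite model the most patient criterion eventually takes priority over the others, so some optimal strategy is ultimately stationary and a finite algorithm finds it. For a single criterion, the classical theory also permits the factor to depend on states and actions (Schäl 1975). We ask how much of the exact theory survives when both features are present.

The applications of weighted criteria lead directly to this question. If an action lasts $\tau$ periods, constant factors $b_k$ become $b_k^\tau$, and the ranking of the criteria is preserved. Suppose instead that two technologies have learning curves, and that each improves only while it is used. Then the cost discounted more heavily is that of the technology in use, and the ranking changes over time. The same happens when the relative risk of two cash flows depends on the state of the economy.

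Constant factors have been studied further by Feinberg and Shwartz (1995) and by Chatterjee, Forejt, and Wojtczak (2013). Bahmani et al. (2026) give a polynomial algorithm for well separated constant factors. Pitis (2023) shows that aggregating different time preferences requires non-Markovian rewards, and restores the Markov property by enlarging the state.

Undecidability is known for general partially observed models (Madani, Hanks, and Condon 2003). It is also known for the comparison of nondeterministic discounted-sum automata with variable factors (Boker and Hefetz 2023), where an optimization over runs is nested inside a quantifier over words. Our problem has one controller, who observes the state. For processes governed by one of two transition laws, Raskin and Sankur (2014) proved that quantitative reachability is NP-hard and solved a gap version. To our knowledge, decidability of the exact version has remained open.

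Our main result, Theorem 3.3, holds for any number of criteria. It says that a set of discount vectors admits an algorithm for optimal actions if and only if it ranks the criteria consistently. For two criteria we obtain the following classification, whose terms are defined in Section I.

| Set of discount vectors | Optimal finite-memory strategies always exist | Optimal computable strategies always exist | An algorithm finds optimal actions |
|---|---|---|---|
| ordered | yes | yes | yes |
| crossing, commensurable | no | yes | no |
| crossing, not commensurable | no | no | no |

Section II solves the ordered case, and Section III proves the dichotomy. Section IV establishes the middle column of the table. Section V treats the value and models with two environments.

## I. Definitions and examples.

A *model* consists of

(i) a finite state space $\mathbf X$ and finite nonempty action sets $\mathbf A(x)$,

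(ii) rational transition probabilities $p(y\mid x,a)$,

(iii) reward vectors $r(x,a)\in\mathbb Q^K$,

(iv) rational discount vectors $\beta(x,a)\in(0,1)^K$.

Products and powers of vectors are coordinatewise. Strategies may be randomized and may depend on the whole history. Put $w_0=\mathbf 1=(1,\dots,1)$ and $w_{t+1}=\beta(x_t,a_t)w_t$. For a strategy $\pi$ and a vector $w$ of positive weights, define

$$V_k(x;\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty w_{t,k}\,r_k(x_t,a_t),\qquad V(x,w)=\sup_\pi\sum_{k=1}^K w_kV_k(x;\pi).$$

The *value* is $V(x)=V(x,\mathbf 1)$. A strategy is *optimal at $x$* if it attains $V(x)$, and *optimal* if it does so at every $x$. Let $\bar\beta$ be the largest discount factor and let $M=\max|r_k(x,a)|/(1-\bar\beta)$, so that $|V_k|\le M$. Set

$$Q(x,a,w)=w\cdot r(x,a)+\sum_y p(y\mid x,a)\,V(y,\beta(x,a)w).$$

**Lemma 1.1.** *We have $V(x,w)=\max_aQ(x,a,w)$. A strategy is optimal at $x$ if and only if, almost surely, $a_t$ maximizes $Q(x_t,\cdot,w_t)$ for all $t$. The $T$-step value differs from $V(x,w)$ by at most $M\bar\beta^T\sum_kw_k$.*

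**Proof.** The last statement follows by bounding the tail. The first follows by passing to the limit in backward induction. The second follows from the telescoping identity

$$V(x)-\sum_kV_k(x;\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty\big[V(x_t,w_t)-Q(x_t,a_t,w_t)\big].\qquad ■$$

Thus optimal strategies exist, and $V(x,w)$ can be computed to any accuracy for rational $w$. An *optimal first action* at $x$ is a maximizer of $Q(x,\cdot,\mathbf 1)$.

A strategy has *finite memory* if a deterministic finite automaton reading the history selects its actions. It is *computable* if some program calculates its probabilities from the history to any requested accuracy. This program may depend on the model in an arbitrary way.

Throughout, $\mathcal B$ is a finite nonempty set of rational vectors in $(0,1)^K$. A *$\mathcal B$-model* is a model whose discount vectors lie in $\mathcal B$. We call $\mathcal B$ *ordered* if the criteria can be numbered so that $\beta_1\ge\dots\ge\beta_K$ for all $\beta\in\mathcal B$, and *crossing* otherwise. For $K=2$, we call $\mathcal B$ *commensurable* if all ratios $\beta_2/\beta_1$ are integer powers of one rational number.

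If $\mathcal B$ is crossing, then some two criteria are ranked in opposite strict orders by two of its vectors. In all negative results we give the other criteria zero rewards and omit them. We then have vectors $U=(u_1,u_2)$ and $D=(d_1,d_2)$ with

$$f=u_2/u_1>1,\qquad h=d_1/d_2>1. \tag{1.1}$$

The ratio $\rho(w)=w_2/w_1$ is multiplied by $f$ under $U$ and divided by $h$ under $D$.

**Example 1.2.** For every crossing $\mathcal B$, some $\mathcal B$-model has no optimal finite-memory strategy.

Take uncontrolled states $u$ and $d$, with zero rewards and discount vectors $U$ and $D$. From either one the process moves to $u$, $d$ or $o$ with equal probabilities. At $o$ the controller chooses the reward vector $(1,0)$ or $(0,1)$, and all later rewards are zero. After the history $u^id^jo$, the first choice is uniquely optimal if $f^i<h^j$, and the second if $f^i>h^j$.

Any finite automaton has the same memory after $u^i$ and $u^{i'}$ for some $i,i'\ge1$ with $f^{i'-i}>h$. Choose $j$ with $f^i<h^j<f^{i'}$. The automaton errs after one of the histories $u^id^jo$ and $u^{i'}d^jo$. Both have positive probability from $u$.

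We use two standard facts about computability. First, it is undecidable whether a two-counter machine started with zero counters halts (Minsky 1967). Second, there are disjoint recursively enumerable sets $E_+,E_-\subset\{0,1,\dots\}$ which are *inseparable*: no decidable set contains $E_+$ and is disjoint from $E_-$ (Rogers 1967).

## II. The structure of optimal strategies for ordered discount factors.

Assume that $\beta_1(x,a)\ge\dots\ge\beta_K(x,a)$ for all $x,a$. If $K=1$, killing the process with probability $1-\beta_1(x,a)/\bar\beta$ gives a standard discounted model. Its value is rational, and a stationary optimal strategy can be computed.

Let $K\ge2$. Ties between factors may last indefinitely, so there need not be a fixed time after which the first criterion dominates. We instead remove this criterion by adding a finite coordinate to the state.

Let $v$ be the value for the first criterion alone, and put

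$$\Delta(x,a)=v(x)-r_1(x,a)-\beta_1(x,a)\sum_yp(y\mid x,a)v(y)\ge0.$$

Telescoping gives

$$V_1(x;\pi)=v(x)-\mathbb E_x^\pi\sum_t w_{t,1}\Delta(x_t,a_t). \tag{2.1}$$

The sets $\Gamma(x)=\{a:\Delta(x,a)=0\}$ are nonempty. Let $\epsilon$ be the least positive value of $\Delta$, or $1$ if there is none. Put $L=1+2KM/\epsilon$ and $R_t=w_{t,1}/w_{t,2}$. The next lemma adapts Lemma 3.3 of Feinberg and Shwartz (1994).

**Lemma 2.1.** *If $R_t>L$, then every maximizer of $Q(x_t,\cdot,w_t)$ belongs to $\Gamma(x_t)$.*

**Proof.** Write $x=x_t$ and $w=w_t$. We have $w_k\le w_2$ for $k\ge2$. If $a\notin\Gamma(x)$, then (2.1) gives

$$Q(x,a,w)\le w_1(v(x)-\epsilon)+KMw_2<w_1v(x)-KMw_2\le V(x,w).\qquad ■$$

The sequence $R_t$ starts at $1$. Whenever it changes, it is multiplied by one of finitely many rational numbers greater than $1$. The set $\mathcal R$ of products of these numbers not exceeding $L$, including the empty product, is finite and computable.

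Define the *reduced model* on $\mathbf X\times(\mathcal R\cup\{\infty\})$. Its second coordinate records $R_t$, and becomes $\infty$ when $R_t$ exceeds $L$. It has the criteria $2,\dots,K$ with their original discount factors. At $(x,R)$ with $R\in\mathcal R$, the reward $r_2$ is replaced by $r_2-R\Delta$. At $(x,\infty)$ the rewards are unchanged, and only actions in $\Gamma(x)$ are allowed.

**Algorithm 2.2.**

1. While the model has more than one criterion, replace it by its reduced model and renumber the criteria.
2. Compute a stationary optimal strategy for the final model.
3. Use this strategy in the original model, keeping the added coordinates in memory. Initialize each of them at $1$.

**Theorem 2.3.** *If $\mathcal B$ is ordered, Algorithm 2.2 finds an optimal finite-memory strategy for every $\mathcal B$-model. The number of memory changes is bounded over all trajectories. The value is rational and can be computed exactly.*

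**Proof.** Strategies of the reduced model started at $(x,1)$ correspond to the original strategies that use $\Gamma(x_t)$ whenever $R_t>L$. By Lemmas 1.1 and 2.1, this class contains an optimal strategy. On this class, (2.1) and $w_{t,1}=R_tw_{t,2}$ show that the original objective equals $v(x)$ plus the reduced objective.

The reduced model is finite, rational and ordered, and has $K-1$ criteria. Its added coordinate changes at most $|\mathcal R|$ times. All statements follow by induction on $K$. ■

## III. Optimal actions for crossing discount factors.

Fix $U$ and $D$ as in (1.1). We first show that, with the constant discount vector $D$, the dependence of the value on the weights can encode an infinite computation. We then use $U$ to make that entire computation relevant to a single decision.

Call a function *piecewise linear* if it is built from rational linear forms by sums, rational multiples, maxima and minima. Such functions are positively homogeneous and Lipschitz. Fix a rational $\delta\in(0,1/2]$ with $(1+\delta)/(1-\delta)\le h$, and put

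$$\kappa(w)=\big(\delta w_1-|w_2-w_1|\big)^+.$$

Then $\kappa(w)>0$ exactly when $|\rho(w)-1|<\delta$. The intervals $h^j(1-\delta,1+\delta)$, $j\in\mathbb Z$, are disjoint.

The next lemma implements subtraction through a common offset, a device used for finite-horizon models by Balaji et al. (2019).

**Lemma 3.1.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ and $I:\mathbb R^2\to\mathbb R^m$ be piecewise linear, with $I(w)=0$ whenever $\kappa(w)=0$. One can construct a rational $c>0$ and a model with states $x^0,\dots,x^m$ and constant discount vector $D$ with the following property. The differences $z_i(w)=V(x^i,w)-V(x^0,w)$ satisfy*

$$z(w)=c^j\,\Phi^j\big(I(D^jw)\big)\quad\text{if }\rho(w)\in h^j(1-\delta,1+\delta),\ j\ge0, \tag{3.1}$$

*and $z(w)=0$ if there is no such $j$.*

*If each $\Phi_i$ is given as a maximum of linear forms with nonnegative coefficients, we can also arrange that $V(x^0,w)=\sum_{j\ge0}J_0(D^jw)$ for an explicit piecewise linear $J_0$.*

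**Proof.** Every piecewise linear function is a difference of two maxima of linear forms. This follows by induction, using

$$\max\{F-G,F'-G'\}=\max\{F+G',F'+G\}-(G+G').$$

Taking the sum of the subtracted terms as a common one, write $\Phi_i=\Psi_i-\Psi_0$ and $I_i=J_i-J_0$, where all $\Psi_i$ and $J_i$ are maxima of rational linear forms. Add a large multiple of $z_1+\dots+z_m$ to every $\Psi_i$, so that all their coefficients become nonnegative. Under the additional hypothesis, simply take $\Psi_0=0$.

An action at $x^i$ is a pair consisting of a form $\ell$ of $\Psi_i$ and a form of $J_i$. The coefficients of the latter are the reward vector. The next state is $x^j$ with probability $c\ell_j$ for $j\ge1$, and $x^0$ otherwise. Choose $c$ so small that these are probabilities and $c\|\Phi(z)\|\le\|z\|$ for all $z$. By Lemma 1.1,

$$V(x^i,w)=J_i(w)+V(x^0,Dw)+c\Psi_i(z(Dw)),\qquad 0\le i\le m.$$

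When $\Psi_0=0$, this gives the formula for $V(x^0,w)$. In all cases, subtraction gives

$$z(w)=I(w)+c\Phi(z(Dw)).$$

If $I(D^jw)=0$ for all $j\ge0$, then $\|z(w)\|\le\|z(D^jw)\|\to0$, so $z(w)=0$. If $j$ is as in (3.1), then $I(D^iw)=0$ for $i\ne j$. Hence $z(D^jw)=I(D^jw)$, and $j$ applications of the recursion give (3.1). ■

A *signalling machine* is a deterministic device with a finite control, finitely many binary stacks and a counter. It starts with empty stacks and counter $0$, and runs forever. The control state and the tops of the stacks, including emptiness, select a rule. The rule changes the control state, pushes or pops at most one symbol on each stack, and adds $-1$, $0$ or $1$ to the counter. The counter must remain nonnegative. Such machines simulate multitape Turing machines with constant slowdown.

Each control state has a mark in $\{-1,0,1\}$. Let $s_j$ be the mark and $N_j$ the counter at time $j$, and put

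$$W_j=h^j\Big(1-\frac{\delta}{N_j+1},\ 1+\frac{\delta}{N_j+1}\Big).$$

**Lemma 3.2.** *Given a signalling machine, one can construct a model as in Lemma 3.1 such that $z_m(w)$ has sign $s_j$ when $\rho(w)\in W_j$, and vanishes when $\rho(w)$ lies in no $W_j$.*

**Proof.** We use the stack encoding of Siegelmann and Sontag (1995), made homogeneous. Given $\kappa\ge\eta\ge0$, encode a configuration by the following coordinates:

- the numbers $\kappa$ and $\eta$;
- one coordinate for each control state, equal to $\kappa$ for the current state and $0$ for the others;
- the number $S=\kappa\sum_i(2b_i+1)4^{-i}$ for each stack $b_1b_2\dots$, listed from the top;
- the number $G=N\eta$, where $N$ is the counter;
- a last coordinate $(P_+-G)^+-(P_--G)^+$, where $P_\pm$ is the sum of the control coordinates marked $\pm1$.

The number $\min\{\kappa,4S\}$ equals $\kappa$ for a nonempty stack and $0$ otherwise. The number $\min\{\kappa,(4S-2\kappa)^+\}$ equals $\kappa$ if the top symbol is $1$, and $0$ otherwise. Using minima and subtraction from $\kappa$, we obtain for each rule $\tau$ a piecewise linear function $g_\tau$ equal to $\kappa$ if $\tau$ applies and $0$ otherwise.

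A new control coordinate is the sum of $g_\tau$ over the rules leading to that state. A new stack coordinate is $\sum_\tau\min\{g_\tau,L_\tau^+\}$. Here $L_\tau$ is $S$, $(S+(2b+1)\kappa)/4$ or $4S-(2b+1)\kappa$, according as $\tau$ leaves the stack unchanged, pushes $b$ or pops $b$. This is correct because $0\le L_\tau\le\kappa$ for the rule that applies.

The new $G$ is $G+\sum_\tau n_\tau\min\{g_\tau,\eta\}$, where $n_\tau$ is the counter increment. Keep $\kappa$ and $\eta$ fixed, and recompute the last coordinate. This defines a piecewise linear map $\Phi$ that performs one step.

Let $I(w)$ encode the initial configuration with $\kappa=\kappa(w)$ and $\eta=\min\{\kappa(w),|w_2-w_1|\}$. It vanishes when $\kappa(w)=0$. The last coordinate of $\Phi^j(I(w))$ is $s_j(\kappa-N_j\eta)^+$. The second factor is positive exactly when $|\rho(w)-1|<\delta/(N_j+1)$. Now apply (3.1). ■

For $i=0$ and $i=m$, add an uncontrolled state $\hat x^i$ that moves to $\hat x^i$ or $x^i$ with equal probabilities. Add also a state $o$ with actions $+$ and $-$, leading to $\hat x^m$ and $\hat x^0$ respectively. These three states have zero rewards and discount vector $U$. Then

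$$V(\hat x^i,w)=\sum_{n\ge1}2^{-n}V(x^i,U^nw), \tag{3.2}$$

$$Q(o,+,w)-Q(o,-,w)=\sum_{n\ge2}2^{1-n}z_m(U^nw). \tag{3.3}$$

**Theorem 3.3.** *For any $K$ and any finite nonempty set $\mathcal B$ of rational vectors in $(0,1)^K$, the following are equivalent:*

*(a) $\mathcal B$ is ordered;*

*(b) every $\mathcal B$-model has an optimal finite-memory strategy;*

*(c) some algorithm, given any $\mathcal B$-model and initial state, returns an optimal first action.*

**Proof.** Theorem 2.3 shows that (a) implies (b) and (c). Example 1.2 shows that (b) implies (a). It remains to refute (c) when $\mathcal B$ is crossing.

Given $e$, construct a signalling machine that enumerates $E_+$ and $E_-$ while keeping its mark and counter at $0$. If $e$ appears in $E_\pm$, the machine stays forever in a state marked $\pm1$. Build the model above and start it at $o$.

Let $e\in E_+$. All terms of (3.3) are nonnegative at $w=\mathbf 1$. By recurrence of rotations of the circle, there are arbitrarily large $n$ and $j$ with $|f^nh^{-j}-1|<\delta$. Hence some term is positive, and $+$ is the only optimal first action. Similarly, $-$ is the only optimal first action if $e\in E_-$. An algorithm as in (c) would therefore separate $E_+$ from $E_-$. ■

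## IV. The structure of optimal strategies for two criteria.

Theorem 3.3 excludes an algorithm that serves all $\mathcal B$-models. Each individual model might still have a computable optimal strategy. For $K=2$, this depends on the arithmetic of the ratios.

**Lemma 4.1.** *If $K=2$ and $\mathcal B$ is commensurable, then every $\mathcal B$-model has a computable optimal strategy.*

**Proof.** Write $\beta_2(x,a)/\beta_1(x,a)=\lambda^{i(x,a)}$, with $\lambda$ rational and integers $|i(x,a)|\le b$. Put $v(x,n)=V(x,(1,\lambda^n))$. By homogeneity,

$$v(x,n)=\max_a\Big\{r_1(x,a)+\lambda^nr_2(x,a)+\beta_1(x,a)\sum_yp(y\mid x,a)\,v(y,n+i(x,a))\Big\}. \tag{4.1}$$

By Lemma 1.1, it suffices to compute the maximizers from $(x,n)$.

Let $\xi_j$ be the vector of values $v(x,n)$ with $j<|n|\le j+b$. Its dimension $d=2b|\mathbf X|$ does not depend on $j$. Given $\xi_j$, the equations (4.1) with $|n|\le j$ have a unique solution, by contraction.

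For each selection $\phi$ of one action in each of these equations, the solution $v^\phi$ of the resulting linear system is a rational affine function of $\xi_j$. So is the difference between $v^\phi(x,n)$ and the expression in braces evaluated at $v^\phi$ and any action $a$. Let $H_j$ be the finite, computable family of all these differences.

The signs of $H_j$ at $\xi_j$ determine all maximizers for $|n|\le j$. Indeed, $v^\phi=v$ exactly when all differences belonging to $\phi$ are nonnegative, and their zeros then identify the maximizers. We may discard the constant functions, whose signs are known.

Compute nested closed rational boxes $B_1\supset B_2\supset\cdots$ shrinking to $\xi_j$. Let $Z_t$ be the set of functions in $H_j$ having a zero in $B_t$. Call $t$ *good* if the functions in $Z_t$ have a common zero in $B_t$. This can be decided by linear programming. At a good $t$, guess that the functions in $Z_t$ vanish at $\xi_j$, and give every other function its sign on $B_t$. All large $t$ are good and give the correct guess.

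The guess changes at most $d$ times. To see this, let $F_t$ be the affine space of common zeros of $Z_t$. At a good $t$, the set $Z_t$ consists exactly of the functions in $H_j$ that vanish identically on $F_t$. A change of guess makes $Z_t$ strictly smaller, and therefore increases $\dim F_t$.

We finish with a counting argument of the kind due to Meyer (see Loveland 1969). Let $c_j\le d$ be the total number of changes for $j$, and let $c^*=\limsup_jc_j$. Choose $j_0$ such that $c_j\le c^*$ for $j\ge j_0$. Write $c^*$ and $j_0$ into the program.

Given $(x,n)$, run the guessing procedures for all $j\ge\max\{j_0,|n|\}$ in parallel, until one has made a guess and changed it $c^*$ times. This eventually happens, since $c_j=c^*$ for infinitely many $j$. That guess is final, hence correct, and it gives the maximizers at $(x,n)$. ■

**Lemma 4.2.** *If $\theta=\log h/\log f$ is irrational, then some $\{U,D\}$-model has a state at which no computable strategy is optimal.*

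**Proof.** Take the model of Section III for a signalling machine to be specified below. Add an uncontrolled initial state, with zero rewards and discount vector $D$, that moves to itself or to $o$ with equal probabilities. For each $t\ge1$, the process is at $o$ at time $t$ with positive probability, and the weights are then $D^t$.

Say that machine time $j$ *reaches* $t$ if $f^nh^{-t}\in W_j$ for some integer $n$. Equivalently,

$$\big|f^{\,n-(t+j)\theta}-1\big|<\delta/(N_j+1).$$

Write $\|\cdot\|$ for the distance to the nearest integer. There is an integer $C\ge1$, depending only on $f$ and $\delta$, such that

$$\|(t+j)\theta\|<\frac1{C(N_j+1)}\ \Longrightarrow\ j\text{ reaches }t\ \Longrightarrow\ \|(t+j)\theta\|<\frac C{N_j+1}. \tag{4.2}$$

For $e\ge0$, let $t_e$ be the least positive integer for which the fractional part of $t_e\theta$ lies in $(4^{-e-1},2\cdot4^{-e-1})$. Since $\theta$ is irrational and computable, $t_e$ exists and is computable from $e$. Moreover,

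$$\|(t_e-t_{e'})\theta\|>2\cdot4^{-e-2}\qquad(e'\ne e). \tag{4.3}$$

Put $N(e)=C4^{e+2}-1$ and $\mu_e=C^{-2}4^{-e-2}$. Call $j$ an *$e$-time* if $N_j=N(e)$ and $\|(t_e+j)\theta\|<\mu_e$. By (4.2) and (4.3), an $e$-time reaches $t_e$ and reaches no other $t_{e'}$.

We construct a machine with two properties:

1. Every time marked $\pm1$ is an $e$-time for some $e\in E_\pm$.
2. For every $e\in E_\pm$, infinitely many $e$-times are marked $\pm1$.

Define *task $p$* as follows. Let $e$ be the exponent of $2$ in $p$. Run for $p$ steps a fixed program that writes $t_e$ and $N(e)$ in unary and then waits for $e$ to appear in $E_+$ or $E_-$. If it finishes, compute a rational $\theta'$ within $8^{-p}$ of $\theta$. Then search for an integer $l\in[p,2p]$ with

$$\|(t_e+2^{p+1}+l)\theta'\|+2^{-p}<\mu_e.$$

The task takes time polynomial in $p$, since logarithms of fixed rationals can be computed in time polynomial in the number of digits.

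For $p\ge2$ we have $t_e+2^{p+1}+l\le4^p$, so success implies $\|(t_e+2^{p+1}+l)\theta\|<\mu_e$. For fixed $e\in E_+\cup E_-$, the task succeeds for all large $p$ with exponent $e$. This holds because the largest gap left in the circle by $0,\theta,\dots,p\theta$ tends to zero.

The machine uses two stacks as a clock that ticks at times $2^p$. It pops one stack every second step, pushes the other at every step, and exchanges their roles when the first is empty. On its remaining stacks, it performs task $p$ between times $2^p+2p$ and $2^{p+1}$.

If the task succeeds, the machine also uses this interval to set its counter to $N(e)\le p$ and store $l$ in unary. After the next tick it counts down, and shows the mark corresponding to $e$ at exactly time $2^{p+1}+l$. All other marks are zero. There is enough time for all $p$ beyond a fixed bound, and earlier tasks are skipped. This gives both properties.

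Now let $e\in E_+$ and $w=D^{t_e}$. By property 1, no term of (3.3) is negative. By property 2, some term is positive, since a sufficiently large $e$-time reaches $t_e$ with $n\ge2$. Thus every strategy optimal at the initial state chooses $+$ with probability one on arriving at $o$ at time $t_e$. For $e\in E_-$ this probability is zero. Computing it to within $1/3$ would separate $E_+$ from $E_-$. ■

**Theorem 4.3.** *Let $K=2$. Every $\mathcal B$-model has a computable optimal strategy if and only if $\mathcal B$ is ordered or commensurable.*

**Proof.** Sufficiency follows from Theorem 2.3 and Lemma 4.1. Conversely, let $\mathcal B$ be crossing, and suppose that $\log h/\log f$ is rational for every choice of $U,D$ in (1.1). Then the ratios $\beta_2/\beta_1$ generate a finitely generated torsion-free group of rank one. Such a group is cyclic, so $\mathcal B$ is commensurable. Hence Lemma 4.2 applies to every crossing set that is not commensurable. ■

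**Example 4.4.** The set $\{(0.90,0.89),(0.90,0.91)\}$ is crossing. It is not commensurable, because the prime $89$ occurs in only one of the two ratios. Hence some finite model with these factors has no computable optimal strategy. The discount vector in that model depends only on the state.

## V. The value problem.

The preceding sections compare two values that share an unknown offset. To compare a value with a given rational number, we must control that offset. The first construction does so by using only convex, nondecreasing recursions.

**Theorem 5.1.** *Let $K=2$, and let $\mathcal B$ be crossing and commensurable. Given a $\mathcal B$-model, a state $x$ and a rational $\alpha$, it is undecidable whether $V(x)>\alpha$.*

**Proof.** A power of a discount vector can be simulated by forced steps with zero rewards. We may therefore replace $U$ and $D$ by powers and assume $f=h$.

We encode a two-counter machine arithmetically, following Conway (1972). Give its instructions distinct primes $p_q>3$, and let $P$ be a further, large prime. Represent instruction $q$ with counters $c_1,c_2$ by any number $p_q2^{c_1}3^{c_2}P^s$.

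One step, combined with multiplication by $P$, has the form $F(t)=a(t)t$. The rational multiplier $a(t)$ depends only on $t$ modulo $6\prod_qp_q$. Choose $P$ so large that these multipliers are at least $2$. Put $a(t)=2$ on the remaining residue classes, including those of the halting instruction.

Then $F$ is integer-valued. Let $T_0$ encode the initial configuration, and let $T_{i+1}=F(T_i)$. Let $\chi(t)$ indicate divisibility by the prime of the halting instruction. The machine halts if and only if $\chi(T_i)=1$ for some $i$.

For $t\ge0$, let $T(t)$ be the least $T_i\ge t$, and put

$$u(t)=2^{t-T(t)},\qquad \nu(t)=2^{t+1-F(t)},\qquad y_1(t)=-(1-u(t))^2,\qquad y_2(t)=-u(t)^2.$$

We claim that

$$\begin{aligned}y_1(t+1)&=\max\{\,2y_1(t)+2y_2(t)+1,\ \ 4y_1(t)-(1-\nu(t))^2\,\},\\ y_2(t+1)&=\max\{\,4y_2(t),\ \ 4y_1(t)-\nu(t)^2\,\}.\end{aligned} \tag{5.1}$$

The first entries equal $-(1-2u(t))^2$ and $-(2u(t))^2$. If $t$ is not one of the $T_i$, then $u(t+1)=2u(t)\le1$ and $y_1(t)\le-1/4$. The first entries are then at least $-1$, and the second are at most $-1$. If $t=T_i$, then $y_1(t)=0$ and $u(t+1)=\nu(t)\in(0,1]$. The first entries are then $-1$ and $-4$, and the second are at least $-1$. This proves (5.1).

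Define $y_3(0)=0$ and $y_3(t+1)=\max\{0,4y_1(t)+\chi(t)\}$. This nonnegative sequence has a positive term exactly when the machine halts.

The sequences $1,\nu,\nu^2,\chi$ are rational geometric progressions on each residue class. They are therefore coordinates of a vector $\zeta(t)$ satisfying $\zeta(t+1)=A\zeta(t)$ for a rational matrix $A$. Consider

$$Y(t)=\big(\zeta(t),-\zeta(t),y_1(t),y_2(t),y_3(t)\big).$$

Since both $\zeta$ and $-\zeta$ are present, we have $Y(t+1)=\Phi(Y(t))$, where each $\Phi_i$ is a maximum of linear forms with nonnegative coefficients. Apply the second part of Lemma 3.1 with $I(w)=\kappa(w)Y(0)$. By (3.1) and (3.2),

$$V(\hat x^m)-V(\hat x^0)=\sum_{n\ge1}2^{-n}c^n\,\delta\,(u_1d_1)^n\,y_3(n).$$

This is positive exactly when the machine halts. On the other hand,

$$V(\hat x^0)=\sum_{n\ge1}\sum_{j\ge0}2^{-n}u_1^nd_1^j\,J_0(1,h^{n-j}).$$

The function $J_0(1,\cdot)$ has finitely many rational affine pieces. Splitting the sum according to $n-j$ reduces it to finitely many convergent geometric series. Thus $\alpha=V(\hat x^0)$ is rational and can be computed exactly. Take $x=\hat x^m$. ■

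For the weak inequality we use a strictly convex upper bound that is attained only by a correct simulation. Testing counters through the equality case of an inequality is in the spirit of Daviaud et al. (2018). Let

$$\mathcal B_0=\Big\{\big(\tfrac14,\tfrac12\big),\big(\tfrac19,\tfrac13\big),\big(\tfrac12,\tfrac14\big),\big(\tfrac12,\tfrac16\big),\big(\tfrac12,\tfrac12\big)\Big\}.$$

**Theorem 5.2.** *Given a $\mathcal B_0$-model and a state $x$, it is undecidable whether $V(x)\ge1$. It is also undecidable whether some strategy satisfies $V_1(x;\pi)\ge-1$ and $V_2(x;\pi)\ge2$.*

**Proof.** Put $n(w)=w_1/w_2$ and $g(w)=w_2^2/w_1$. Then

$$2w_2-w_1=g(w)\big[1-(1-n(w))^2\big]. \tag{5.2}$$

The five vectors multiply $n$ by $1/2,\ 1/3,\ 2,\ 3,\ 1$, and multiply $g$ by $1,\ 1,\ 1/8,\ 1/18,\ 1/2$, respectively.

Take an absorbing state with zero rewards. For each nonempty $\Pi\subseteq\{2,3\}$, take a *checking state* $c_\Pi$. There the controller may stay and divide $n$ by a member of $\Pi$, with zero reward. It may also stop, receive the reward vector $(-36,72)$, and be absorbed. Stopping and the absorbing state use the vector $(\frac12,\frac12)$.

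Division preserves $g$. By (5.2), $V(c_\Pi,w)\le36g(w)$. Equality holds exactly when $n(w)$ is a possibly empty product of members of $\Pi$, because the attainable values of $n$ accumulate only at zero.

Given a two-counter machine, add one state for each instruction, identifying the halting instruction with the absorbing state. The counters are represented by $n=2^{c_1}3^{c_2}$. For an instruction acting on the counter with prime $p$, provide the following actions, all with zero rewards.

- An increment multiplies $n$ by $p$ and has $\Pi=\{2,3\}$.
- The nonzero branch of a test-and-decrement divides $n$ by $p$ and has $\Pi=\{2,3\}$.
- The zero branch leaves $n$ unchanged and has $\Pi=\{2,3\}\setminus\{p\}$.

Suppose an action multiplies $g$ by $\gamma$. It leads to the next instruction with probability $1/2$, to $c_\Pi$ with probability $b=(\gamma^{-1}-\frac12)/36\in(0,\frac12)$, and otherwise to the absorbing state. Since $\gamma(\frac12+36b)=1$, induction on the horizon gives $V(q,w)\le g(w)$ at every instruction $q$. Let $x$ be the initial instruction, so that $n=g=1$ at the start.

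Suppose the machine halts. The bound $V\le g$ is strict at its final configuration. At any earlier configuration of the run, a false branch incurs a strict loss at its checking state. The true branch incurs a strict loss by backward induction. Hence $V(x)<1$.

Suppose the machine never halts. Follow its run, and at each checking state divide down to $n=1$ and stop. Let $g_t\le1$ be the value of $g$ after $t$ instructions. The check following instruction $t+1$ contributes

$$\big(2^{-t}g_t-2^{-t-1}g_{t+1}\big)\,(-1,2)$$

to $(V_1,V_2)$. These contributions sum to $(-1,2)$. Thus both questions have a positive answer exactly when the machine never halts. ■

A *process with two environments* has finite state and action sets, a goal state, and two rational transition laws $p_1,p_2$. One law is in force throughout. The controller observes states and actions, but is not told which law applies.

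**Corollary 5.3.** *The following hold for processes with two environments, even when the two laws have the same supports.*

*(a) It is undecidable whether one strategy reaches the goal with probability at least $\alpha_k$ under $p_k$ for $k=1,2$, where $\alpha_1,\alpha_2$ are given rationals.*

*(b) Under the prior $(\frac12,\frac12)$, it is undecidable whether the maximal probability of reaching the goal is at least a given rational. The same holds for strict inequality.*

*(c) Under this prior, some fixed process has no computable strategy maximizing that probability.*

**Proof.** Given a model with $K=2$, add absorbing goal and failure states. Put

$$p_k(y\mid x,a)=\beta_k(x,a)p(y\mid x,a),\qquad p_k(\text{goal}\mid x,a)=\frac{1-\beta_k(x,a)}2+\epsilon\,r_k(x,a),$$

and send the remaining probability to failure. For a small rational $\epsilon>0$, these are transition laws with the same supports. Under $p_k$, a strategy $\pi$ reaches the goal with probability $\frac12+\epsilon V_k(x;\pi)$. Apply Theorems 5.1 and 5.2 and Example 4.4. ■

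**Remark 5.4.** The negative results concern exact solutions. For fixed $\mathcal B$, the vector $w_t$ takes at most $(t+1)^{|\mathcal B|}$ values. Backward induction and Lemma 1.1 therefore give an $\epsilon$-optimal strategy in time polynomial in the size of the model and $\log(1/\epsilon)$.

**Remark 5.5.** Two questions are left open. Theorem 4.3 is a classification only for $K=2$. Also, Theorems 5.1 and 5.2 do not decide whether the value can be compared with a rational number when $\mathcal B$ is a crossing pair that is not commensurable.
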